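\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A short proof of the convergence rate of regularized multiplicative
updates for Poisson inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Modrzyk, Bretin and Maxim recently proved that the Richardson--Lucy iteration,
regularized by a right Bregman proximal step, converges at the rate
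$\mathcal{O}(1/k)$ in function values. We give a short proof of their theorem,
under the same assumptions and with the same constant. The bound
$\log t\leq t-1$ and the subgradient inequality, each used once, compare the new
iterate with an arbitrary feasible point. Comparing it with the previous iterate
gives descent, and comparing it with a minimizer gives the rate. The argument
needs neither mirror coordinates nor relative smoothness, and the optimality
conditions of the problem serve only to rewrite the constant.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In photon-counting modalities such as emission tomography and fluorescence
microscopy, an image $x\in\R^n_+$ is observed through Poisson counts $y\in\R^m_+$
of mean $Ax$, where $A=(a_{ij})\in\R^{m\times n}_+$. Given a convex regularizer
$g$, the image is commonly estimated by solving
\begin{equation}
  \label{eq:problem}
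  \min_{x\in\R^n_+}\ \Phi(x):=f(x)+g(x),
  \qquad
  f(x)=\langle s,x\rangle-\langle y,\log Ax\rangle,
\end{equation}
where $s=A^\top\mathbf{1}_m$ and $f$ is the Poisson negative log-likelihood.
Logarithms, quotients and the product $\odot$ of vectors act entry by entry. We
write
\begin{equation*}
  \KL(a\parallel b)=\sum_j\Big[a_j\log\frac{a_j}{b_j}-a_j+b_j\Big]\geq0
\end{equation*}
for the Kullback--Leibler divergence, with $0\log0=0$.

For $g=0$, the classical solver is the multiplicative iteration of Richardson
\cite{richardson}, Lucy \cite{lucy}, and Shepp and Vardi \cite{sheppvardi}:
\begin{equation}
  \label{eq:p}
  x^{(k+1)}=\frac{p(x^{(k)})}{s},
  \qquad\text{where}\qquad
  p(x):=x\odot A^\top\frac{y}{Ax}.
\end{equation}
Its convergence theory rests on two monotonicity properties: the objective
decreases, and so does a Kullback--Leibler divergence to any solution
\cite{cover,csiszartusnady,iusem}. Zhao \cite{zhao} combined the two to obtain an
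$\mathcal{O}(1/k)$ rate. Related rates have been derived from mirror descent
\cite{akl} and, for general alternating minimization, from the five-point
property of Csisz\'ar and Tusn\'ady \cite[theorem~2.3]{leger}. Convergent
variants of \eqref{eq:p} have been studied for total variation regularization
\cite{maxim} and for certain convex constraints \cite{clerc}.

For a general convex $g$, Modrzyk, Bretin and Maxim \cite{mbm} follow each
multiplicative step with a right Bregman proximal step:
\begin{equation}
  \label{eq:updates}
  x^{(k+1)}=\argmin_{v\in\R^n_{++}}
  \Big\{g(v)+\KL\big(p(x^{(k)})\parallel s\odot v\big)\Big\}.
\end{equation}
Their main result \cite[theorem~4.12]{mbm} extends Zhao's rate to these updates,
for both the last and the averaged iterate. Their proof, which is the only one we
know of, establishes the two monotonicity properties by separate arguments.
Descent comes from relative smoothness in mirror coordinates, while the bound on
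the objective gap comes from the Karush--Kuhn--Tucker (KKT) conditions at a
solution.

We replace both arguments by one inequality, valid at every point $u\in\R^n_+$
where $\Phi$ is finite:
\begin{equation}
  \label{eq:key-intro}
  \Phi(x^{(k+1)})-\Phi(u)\leq
  \KL\big(p(u)\parallel p(x^{(k)})\big)-\KL\big(p(u)\parallel p(x^{(k+1)})\big).
\end{equation}
The idea is to apply the same map $p$ to the iterates and to the comparison
point. The point $u$ then no longer has to be optimal, and the choice $u=x^{(k)}$
gives descent at no extra cost. Moreover, all the logarithms in
\eqref{eq:key-intro} combine into a single weighted sum, which is bounded by
$\log t\leq t-1$. Table~\ref{tab:comparison} shows what this removes.

\begin{table}[ht]
  \caption{Ingredients of the two proofs. Numbers in the middle column refer to
  \cite{mbm}.}
  \label{tab:comparison}
  \centering
  \small
  \renewcommand{\arraystretch}{1.35}
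  \begin{tabular}{@{}lp{0.56\linewidth}l@{}}
    \hline
    & Proof in \cite{mbm} & Present proof\\
    \hline
    Descent
    & Legendre calculus up to third order (2.3, 3.2), relative smoothness in
      mirror space (3.3), three-point identity and descent inequality (4.5--4.7)
    & \eqref{eq:key-intro} at $u=x^{(k)}$\\
    Objective gap
    & Scaled simplices and KKT conditions (4.9, 4.10), Jensen's inequality on the
      support of $x^\star$ and a second divergence estimate to exchange
      subgradients (4.11)
    & \eqref{eq:key-intro} at $u=x^\star$\\
    Rate & Telescoping sum & Telescoping sum\\
    \hline
  \end{tabular}
\end{table}

Several ingredients are borrowed. The implicit form \eqref{eq:implicit} of the
updates is taken from \cite{mbm}, and when $u$ is a minimizer,
\eqref{eq:key-intro} is their Lyapunov inequality in different notation. For
$g=0$ that case is \cite[equation~(18)]{zhao}, and Zhao attributes a slightly
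more general recursion to Iusem \cite[lemma~2.2]{iusem}. The weights in our proof
are the conditional expected counts of Shepp and Vardi \cite{sheppvardi}, which
also underlie the arguments of \cite{csiszartusnady,zhao,mbm}. Testing one
inequality first at the current iterate and then at a solution is customary for
Bregman proximal methods \cite{chenteboulle}. Our contribution is the observation
that \eqref{eq:key-intro} holds for every $u$ in the presence of a convex
regularizer, together with its direct proof.

\subsection{Outline of the paper}
Section~\ref{sec:updates} states the assumptions and puts the updates in implicit
form. Section~\ref{sec:analysis} proves \eqref{eq:key-intro} and deduces the
rate, and section~\ref{sec:conclusion} discusses the scope of the argument.
Appendix~\ref{app:iterates}, which is not needed for the rate, shows that
\eqref{eq:key-intro} also gives convergence of the iterates.

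\section{Regularized multiplicative updates}
\label{sec:updates}

\subsection{Problem setting and assumptions}

We work throughout under the hypotheses of \cite[theorem~4.12]{mbm}.

\begin{assumption}
  \label{assumption}
  \leavevmode
  \begin{itemize}
    \item $A\in\R^{m\times n}_+$ has no zero row and no zero column, and
      $y\in\R^m_{++}$.
    \item $g:\R^n\to\R\cup\{+\infty\}$ is convex, lower semi-continuous (lsc),
      bounded from below, and finite on $\R^n_+$.
    \item The sublevel sets of $\Phi$ in $\R^n_+$ are bounded.
  \end{itemize}
\end{assumption}

The feasible points at which $\Phi$ is finite form the set
$\Omega=\{x\in\R^n_+:Ax\in\R^m_{++}\}$. It contains $\R^n_{++}$ and every
solution of \eqref{eq:problem}. For $x\in\Omega$ the vector $A^\top(y/Ax)$ has
positive entries, so $p$ maps $\Omega$ into $\R^n_+$ and $\R^n_{++}$ into itself.
The total mass of $p(x)$ does not depend on $x\in\Omega$:
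\begin{equation}
  \label{eq:mass}
  \sum_{j=1}^n p_j(x)=\Big\langle Ax,\frac{y}{Ax}\Big\rangle=\|y\|_1.
\end{equation}

\subsection{Implicit form of the updates}

In \cite{mbm} the updates are written
$x^{(k+1)}=\overrightarrow{\operatorname{prox}}{}^{\varphi}_g\big(p(x^{(k)})/s\big)$,
where $\varphi$ is the weighted negative entropy. This is \eqref{eq:updates},
because the Bregman divergence of $\varphi$ is
$D_\varphi(z\parallel v)=\KL(s\odot z\parallel s\odot v)$.

Let $x\in\R^n_{++}$. On $\R^n_{++}$, the function
$v\mapsto g(v)+\KL(p(x)\parallel s\odot v)$ is lsc and strictly convex. Since $g$
is bounded from below, it tends to $+\infty$ when a coordinate of $v$ tends to
$0$ or to $+\infty$. It therefore has a unique minimizer $x^+\in\R^n_{++}$. The
divergence term has gradient $s-p(x)/v$, so the first-order condition at $x^+$
reads
\begin{equation}
  \label{eq:implicit}
  x^+\odot(s+\xi^+)=p(x),\qquad \xi^+\in\partial g(x^+).
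\end{equation}
When $x=x^{(k)}$ we have $x^+=x^{(k+1)}$, and we write $\xi^{(k+1)}$ for $\xi^+$.

\section{Convergence analysis}
\label{sec:analysis}

\subsection{A one-step inequality}

\begin{lemma}[One-step inequality]
  \label{lem:key}
  Let $x,x^+\in\R^n_{++}$ satisfy \eqref{eq:implicit}. Then, for every
  $u\in\Omega$,
  \begin{equation}
    \label{eq:key}
    \Phi(x^+)-\Phi(u)
    \leq\Big\langle p(u),\log\frac{p(x^+)}{p(x)}\Big\rangle
    =\KL\big(p(u)\parallel p(x)\big)-\KL\big(p(u)\parallel p(x^+)\big).
  \end{equation}
\end{lemma}

\begin{proof}
  The equality holds because $p(x)$ and $p(x^+)$ have the same mass
  \eqref{eq:mass}. For the inequality, set
  \begin{equation*}
    w_{ij}=\frac{y_i\,a_{ij}\,u_j}{(Au)_i}\geq0,
    \qquad
    t_{ij}=\frac{(Au)_i}{(Ax^+)_i}\cdot\frac{p_j(x)}{p_j(x^+)}>0.
  \end{equation*}
  The matrix $(w_{ij})$ has row sums $y_i$ and column sums $p_j(u)$. By the
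  definition of $p(x^+)$, \eqref{eq:mass} and \eqref{eq:implicit},
  \begin{align*}
    \sum_{i,j}w_{ij}t_{ij}
    &=\sum_j u_j\,\frac{p_j(x)}{p_j(x^+)}\Big[A^\top\frac{y}{Ax^+}\Big]_j
     =\sum_j u_j\,\frac{p_j(x)}{x_j^+}
     =\langle s+\xi^+,u\rangle,\\
    \sum_{i,j}w_{ij}
    &=\|y\|_1=\sum_j p_j(x)=\langle s+\xi^+,x^+\rangle.
  \end{align*}
  Using $\log t\leq t-1$ and then $\xi^+\in\partial g(x^+)$, we obtain
  \begin{align*}
    \Big\langle y,\log\frac{Au}{Ax^+}\Big\rangle
    -\Big\langle p(u),\log\frac{p(x^+)}{p(x)}\Big\rangle
    =\sum_{i,j}w_{ij}\log t_{ij}
    &\leq\langle s+\xi^+,u-x^+\rangle\\
    &\leq\langle s,u-x^+\rangle+g(u)-g(x^+).
  \end{align*}
  By the definition \eqref{eq:problem} of $\Phi$, this is \eqref{eq:key}.
\end{proof}

\subsection{Convergence rate}

As in \cite{mbm}, a \emph{KKT subgradient} at a solution $x^\star$ is a vector
$\xi^\star\in\partial g(x^\star)$ such that
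$\nabla f(x^\star)+\xi^\star\in\R^n_+$ and
$x^\star\odot(\nabla f(x^\star)+\xi^\star)=0$. The case $u=x^\star$ of the next
statement is \cite[theorem~4.12]{mbm}.

\begin{theorem}
  \label{thm:rate}
  Under assumption~\ref{assumption}, let $(x^{(k)})_{k\in\mathbb{N}}$ be the
  iterates \eqref{eq:updates} started at $x^{(0)}\in\R^n_{++}$, and let
  $\overline{x}^{(k)}=\frac1k\sum_{\ell=1}^k x^{(\ell)}$. For all $u\in\Omega$
  and $k\geq1$,
  \begin{equation}
    \label{eq:rate}
    \max\big\{\Phi(x^{(k)}),\,\Phi(\overline{x}^{(k)})\big\}-\Phi(u)
    \leq\frac{\KL\big(p(u)\parallel p(x^{(0)})\big)}{k}.
  \end{equation}
  If $u=x^\star$ solves \eqref{eq:problem} and $\xi^\star$ is any KKT subgradient
  at $x^\star$, the right-hand side equals
  \begin{equation}
    \label{eq:constant}
    \frac{\KL\big(x^\star\odot(s+\xi^\star)\parallel
    x^{(1)}\odot(s+\xi^{(1)})\big)}{k}.
  \end{equation}
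\end{theorem}

\begin{proof}
  Summing \eqref{eq:key} over the first $k$ steps gives
  \begin{equation*}
    \frac1k\sum_{\ell=1}^k\Phi(x^{(\ell)})-\Phi(u)
    \leq\frac{\KL\big(p(u)\parallel p(x^{(0)})\big)}{k}.
  \end{equation*}
  The average on the left is at least $\Phi(\overline{x}^{(k)})$, because $\Phi$
  is convex. It is also at least $\Phi(x^{(k)})$, because \eqref{eq:key} with
  $u=x$ gives $\Phi(x^+)-\Phi(x)\leq-\KL(p(x)\parallel p(x^+))\leq0$. This proves
  \eqref{eq:rate}.

  Finally, $x^{(1)}\odot(s+\xi^{(1)})=p(x^{(0)})$ by \eqref{eq:implicit}. Since
  $\nabla f(x^\star)=s-A^\top(y/Ax^\star)$, the condition
  $x^\star\odot(\nabla f(x^\star)+\xi^\star)=0$ says that
  $x^\star\odot(s+\xi^\star)=p(x^\star)$. This gives \eqref{eq:constant}.
\end{proof}

\section{Conclusion and discussions}
\label{sec:conclusion}

Measured through the map $p$, the regularized multiplicative updates satisfy the
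same kind of inequality as a Bregman proximal point method, and the rate follows
by summation. The constant $\KL(p(x^\star)\parallel p(x^{(0)}))$ is that of
\cite{mbm}, written without subgradients. Solutions on the boundary of the
orthant need no separate treatment, since the proof never divides by $u_j$ or
takes its logarithm.

The argument is specific to the Poisson likelihood. It does not replace the
descent result \cite[proposition~4.7]{mbm} for other objectives and potentials.
Finding a counterpart of $p$ in that generality would be one way to approach the
question of rates left open in \cite{mbm}.

\appendix

\section{Convergence of the iterates}
\label{app:iterates}

In \cite[appendix~B]{mbm}, convergence of the iterates is obtained for step sizes
smaller than one, under coercivity conditions that exclude $\ell_1$, Tikhonov and
total variation regularization. With lemma~\ref{lem:key}, the usual argument for
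$g=0$ (see \cite[corollary~2]{zhao}) applies to \eqref{eq:updates} without such
conditions.

\begin{corollary}
  In the setting of theorem~\ref{thm:rate}, the sequence
  $(x^{(k)})_{k\in\mathbb{N}}$ converges to a solution of \eqref{eq:problem}.
\end{corollary}

\begin{proof}
  The iterates stay in a sublevel set of $\Phi$, so they are bounded. By
  \eqref{eq:rate} and lower semi-continuity, every cluster point is a solution.
  Let $x^\star$ be one of them. By lemma~\ref{lem:key}, the sequence
  $\KL(p(x^\star)\parallel p(x^{(k)}))$ is non-increasing. As $p$ is continuous
  on $\Omega$, it tends to $0$ along a subsequence, and hence it tends to $0$.
  Therefore $p(x^{(k)})\to p(x^\star)$.

  Any cluster point $\tilde x$ thus satisfies $p(\tilde x)=p(x^\star)$. It also
  satisfies $A\tilde x=Ax^\star$: otherwise, by strict convexity of
  $z\mapsto-\langle y,\log z\rangle$, the midpoint of these two solutions would
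  have a smaller objective value. Dividing $p(\tilde x)=p(x^\star)$ by the
  positive vector $A^\top(y/Ax^\star)$ gives $\tilde x=x^\star$.
\end{proof}

\end{document}
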